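# Relative Regret with Learning over Long Horizons: A Dual Criterion and a Sharp Logarithmic Law for Uniformly Ergodic Models

Claude

*Autonomous unpublished manuscript*

We study a risk-averse decision maker who controls a Markov process for a known number $T$ of periods while learning a finite-dimensional parameter. Performance is measured by worst-case regret in the exponential certainty equivalent of total loss, which includes multiperiod relative regret for power-utility investors. Losses and log transition densities are assumed bounded and Lipschitz. Convexity in the action is not required, and actions may affect both the state and the information received. The problem is governed by a horizon-free dual function in which models are averaged geometrically. If this function is positive anywhere, minimax regret is linear, at a rate determined by its supremum. Our main result assumes that the dual function is at most a negative multiple of the variance of the model weights, and that the informed problem is smooth with a nondegenerate optimum. Minimax regret is then $(d/2)\log T+O(\log\log T)$, and we give $d$ explicitly. The core of a strategy attaining this value is a likelihood recursion with a bias proportional to risk aversion and elapsed time.

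*Key words:* parameter uncertainty; learning; relative regret; risk-sensitive control; portfolio selection; duality; objective-based loss functions

## 1. Introduction

An investor with power utility plans to trade for many periods in a market whose parameters are fixed but unknown. Each period brings a gain or a loss, and also an observation. The investor will be compared with someone who knew the parameters from the start. A seller who learns demand by posting prices is in the same position. How much does ignorance cost a risk-averse decision maker, and how should the data be used?

Lim et al. (2012) studied this question for a single investment decision. They showed that the optimal relative regret portfolio is Bayesian, with a prior that solves a dual problem. They left the efficient solution of that problem open, and they announced a multiperiod extension in which the posterior is tilted by the benchmarks. Duality of this kind describes the form of an optimal rule. It does not say how large the regret is, or whether it is small relative to the horizon.

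We answer these questions for controlled Markov models with bounded, Lipschitz losses and log densities. The first step is a dual function $\Psi$ of a distribution $w$ over models. It compares the control problem for a geometric average of the models with the average of their separate values. Regret can be made sublinear if and only if $\Psi\le0$.

The main result, Theorem 1, assumes the strict inequality $\Psi(w)\le-\kappa\operatorname{Var}(w)$ and a smooth, nondegenerate informed problem. For risk aversion $\lambda$ and $k$ unknown parameters, minimax regret is then
$$
\frac{\log T}{2\lambda}\,\max_\theta\big\{\operatorname{tr}[A(\theta)^{-1}V(\theta)]-k\big\}+O(\log\log T).
$$
Here $A$ and $V$ are the curvature and the score variance of a loss-tilted likelihood, and both are computed from the informed problem. For independent observations from an exponential family and a parameter-free loss, the linear and logarithmic regimes are separated by the convexity of one explicit function.

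The closest sharp results concern logarithmic loss. Rissanen (1984) and Clarke and Barron (1994) established the $(k/2)\log T$ law for expected regret. Merhav (2011) extended the leading term to exponential moments for memoryless sources on a finite alphabet, and Yagli et al. (2018) found the constant term. In that setting the leading coefficient does not depend on risk aversion. In ours it generally does, and it can diverge at a finite level of risk aversion. Universal portfolios (Cover 1991, Cover and Ordentlich 1996) give logarithmic bounds on every path, but they rely on splitting wealth among strategies in a market that does not react to the investor. We cannot use that device.

Risk-sensitive control with a known model goes back to Howard and Matheson (1972); see Bielecki and Pliska (1999) for its use in investment. Duncan et al. (2001) studied nearly optimal adaptive controls. Fei et al. (2020) and Xu et al. (2024) bound regret in episodic problems, where certainty equivalents are computed within each episode and then added. Here risk aversion applies to the total loss, so it also applies to the randomness of the learning process.

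Several ingredients are borrowed. Loss-tilted posteriors appear in James et al. (1994), and tilted laws characterize optimal decisions in Merhav (2011). Biasing a likelihood toward favorable models is due to Kumar and Becker (1982), whose bias grows sublinearly in time. Geometric averages of models are logarithmic opinion pools (Genest and Zidek 1986). Our dual argument uses the exponential-weights potential (Cesa-Bianchi and Lugosi 2006) and is in the spirit of Blackwell (1956) and of Hopf's (1965) formula for Hamilton–Jacobi equations. A ratio of variance to curvature also governs plug-in codes (Grünwald and de Rooij 2005).

We describe the model in §2 and the objective in §3. The dual problem and the main theorem are in §4, and §5 contains examples. The longer proofs are in the appendix.

## 2. Model

### 2.1. States, Actions, and Losses

The parameter $\theta$ belongs to a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior. States belong to a standard Borel space carrying a probability measure $\nu$, and actions belong to a compact set $\mathcal A\subset\mathbb R^n$, which may be finite.

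In period $t$ the decision maker observes $x_{t-1}$ and chooses $a_t$. The next state has density $p_\theta(\cdot\mid x_{t-1},a_t)$ with respect to $\nu$. The loss is $c_\theta(z_t)$, where $z_t=(x_{t-1},a_t,x_t)$, and it need not be observed. We write $z=(x,a,y)$ for a generic transition. A strategy $\pi$ may use the horizon, the past states, and an independent random seed.

**Assumption 1.** *The functions $\log p_\theta(y\mid x,a)$ and $c_\theta(x,a,y)$ are measurable, bounded, and Lipschitz in $(\theta,a)$, uniformly in $(x,y)$.*

Fix $\lambda>0$ and put $K_\theta=\log p_\theta+\lambda c_\theta$. Constants $C$ and those implicit in $O(\cdot)$ may depend on the model and on $\lambda$. They do not depend on $T$, $\theta$, the initial state, or the strategy. Every optimizer used in a strategy optimizes a continuous function over a compact set and is chosen measurably.

### 2.2. The Informed Decision Maker

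The following lemma is of a standard type (Di Masi and Stettner 1999). Appendix A gives a proof.

**Lemma 1.** *Let $L(x,a,y)$ be measurable, continuous in $a$, and bounded by $M$. There are a unique number $\rho(L)$ and a unique bounded function $u_L$ with $\int u_L\,d\nu=0$ such that*
$$
\rho(L)+u_L(x)=\min_a\log\int e^{L(x,a,y)+u_L(y)}\,\nu(dy).\tag{1}
$$
*We have $\|u_L\|_\infty\le2M$. Both $\rho(L)$ and $u_L$ are Lipschitz in $L$ in the supremum norm, with a constant depending only on $M$. Moreover,*
$$
\Big|\inf_\pi\log\int e^{\sum_{t\le T}L(z_t)}\,d\nu^T-T\rho(L)\Big|\le2M.\tag{2}
$$

A *coboundary* is a function $\chi(y)-\chi(x)$ with $\chi$ bounded. By (2), adding one to $L$ does not change $\rho(L)$.

Write $\rho_\theta=\rho(K_\theta)$ and $u_\theta=u_{K_\theta}$, and let $a_\theta(x)$ attain the minimum in (1) for $K_\theta$. The informed decision maker's certainty-equivalent loss per period is $v(\theta)=\rho_\theta/\lambda$. Define
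$$
\ell_\theta(z)=K_\theta(z)+u_\theta(y)-u_\theta(x)-\rho_\theta,\qquad
g_\theta(x,a)=\log\int e^{\ell_\theta(x,a,y)}\,\nu(dy).\tag{3}
$$
The function $\ell_\theta$ is bounded and Lipschitz in $(\theta,a)$. By (1), $g_\theta\ge0$ and $g_\theta(x,a_\theta(x))=0$. Therefore
$$
q_\theta(y\mid x)=\exp\ell_\theta(x,a_\theta(x),y)
$$
is a transition density, which we call the *tilted model*. It is bounded below, so its chain is uniformly ergodic. We write $\langle\varphi\rangle_\theta$ for the stationary mean of $\varphi(x,a_\theta(x),y)$ under this chain.

## 3. Relative Regret

Define regret and minimax regret by
$$
R_T(\theta,\pi)=\frac1\lambda\log
\frac{\mathbb E^\pi_\theta\exp\{\lambda\sum_{t\le T}c_\theta(z_t)\}}
{\inf_{\pi'}\mathbb E^{\pi'}_\theta\exp\{\lambda\sum_{t\le T}c_\theta(z_t)\}},
\qquad R_T^*=\inf_\pi\sup_{\theta\in\Theta}R_T(\theta,\pi).\tag{4}
$$

Suppose that $a$ is a portfolio and $r(y)$ is the vector of gross returns. With $c=-\log a'r(y)$, regret is the log ratio of the certainty equivalents of terminal wealth for the informed and uninformed investors, both with relative risk aversion $1+\lambda$. This is the multiperiod form of the standard objective in Lim et al. (2012).

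Adding the log return of a model-dependent benchmark to $c$ gives their second objective, with comparison exponent $\gamma=-\lambda$. For the growth-optimal benchmark the denominator in (4) equals one. For other benchmarks, (4) normalizes their objective by its informed optimum.

Put
$$
F_t(\theta)=\sum_{i\le t}\ell_\theta(z_i),\qquad W_T(\theta)=\int e^{F_T(\theta)}\,d\nu^T,
$$
where the actions are those of $\pi$ and any seed is also integrated out. By (2) and (3),
$$
\lambda R_T(\theta,\pi)=\log W_T(\theta)+O(1).\tag{5}
$$
Our lower bounds concern averages of $W_T$ over a prior, so it suffices to prove them for a fixed seed.

## 4. Optimal Strategy and Learning Model

### 4.1. Duality and Robust Learning

For a probability measure $w$ on $\Theta$ with mean $\bar\theta$, let $\operatorname{Var}(w)=\int|\theta-\bar\theta|^2dw$. Define
$$
\Psi(w)=\rho\Big(\int K_\theta\,dw\Big)-\int\rho(K_\theta)\,dw=\rho\Big(\int\ell_\theta\,dw\Big),
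\qquad \Delta=\frac1\lambda\sup_w\Psi(w).\tag{6}
$$
Evaluating $\Psi$ involves no learning and no horizon. It vanishes at point masses, so $\Delta\ge0$. For every strategy, Jensen's inequality and (2) give
$$
\sup_\theta W_T(\theta)\ge\int W_T\,dw\ge\int e^{\int F_T\,dw}\,d\nu^T\ge e^{T\Psi(w)-C}.\tag{7}
$$

We next construct a strategy that matches this bound. It weights *pairs* of models, which will also let us control estimation error.

**The pooling rule.** Fix $\eta\in(0,1]$ and $\beta\in[0,1]$. For $\omega=(\theta,\theta')\in\Theta^2$, put
$$
s_\omega(z)=\tfrac12\{\ell_\theta(z)+\ell_{\theta'}(z)\}+\beta|\theta-\theta'|^2,\qquad
\Phi_t=\frac1\eta\log\int e^{\eta\sum_{i\le t}s_\omega(z_i)}\,d\omega,
$$
where $d\omega$ is the uniform probability on $\Theta^2$. Let $\mu_t$ be the probability measure proportional to the integrand. Its two marginals agree, and we call them $w_t$. In period $t+1$, the rule takes an action attaining (1) at $x_t$ for $L_t=\int\ell_\theta\,dw_t$.

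The score $s_\omega$ is bounded and Lipschitz in $\omega$, so its variance under $\mu_t$ is at most $C\operatorname{Var}(w_t)$. Also, $\int|\theta-\theta'|^2d\mu_t\le4\operatorname{Var}(w_t)$. A second-order bound on the exponential therefore gives
$$
\Phi_{t+1}-\Phi_t\le L_t(z_{t+1})+(C\eta+4\beta)\operatorname{Var}(w_t).
$$
The pooled model changes slowly. By the Cauchy–Schwarz inequality, for every $z$,
$$
|L_{t+1}(z)-L_t(z)|=
\frac{|\operatorname{Cov}_{\mu_t}(\ell_\theta(z),e^{\eta s_\omega(z_{t+1})})|}{\int e^{\eta s_\omega(z_{t+1})}d\mu_t}
\le C\eta\operatorname{Var}(w_t).
$$
By Lemma 1, a bound of the same form holds for $\|u_{L_{t+1}}-u_{L_t}\|_\infty$. Equation (1) now yields
$$
\int e^{\Phi_{t+1}+u_{L_{t+1}}(x_{t+1})}\nu(dx_{t+1})
\le\exp\{\Phi_t+u_{L_t}(x_t)+\Psi(w_t)+(C_0\eta+4\beta)\operatorname{Var}(w_t)\},
$$
where $C_0$ does not depend on $\eta$ or $\beta$.

Shrinking $\Theta^2$ toward any $\omega$ by the factor $1/N$ produces a set of measure $N^{-2k}$. Hence
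$$
\Phi_N\ge\sum_{i\le N}s_\omega(z_i)-(2k/\eta)\log N-C.
$$
Let $\tilde\theta_N$ maximize $F_N$ on $\Theta$, and take $\omega=(\theta,\tilde\theta_N)$. Iterating the one-step inequality gives, for every $\theta\in\Theta$ and every initial state,
$$
\int e^{F_N(\theta)+\beta N|\tilde\theta_N-\theta|^2}d\nu^N
\le CN^{2k/\eta}\exp\Big\{N\sup_w\big[\Psi(w)+(C_0\eta+4\beta)\operatorname{Var}(w)\big]\Big\}.\tag{8}
$$
Taking $N=T$, $\beta=0$, and $\eta=\sqrt{(\log T)/T}$, and using (5) and (7), proves the following.

**Proposition 1.** *Under Assumption 1, for $T\ge3$,*
$$
T\Delta-C\le R_T^*\le T\Delta+C\sqrt{T\log T}.
$$
*In particular, minimax regret is sublinear if and only if $\Psi(w)\le0$ for every $w$.*

### 4.2. The Logarithmic Law

We now impose a strict version of this necessary condition: for some $\kappa>0$,
$$
\Psi(w)\le-\kappa\operatorname{Var}(w)\quad\text{for every probability measure $w$ on }\Theta.\tag{9}
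$$
We also require the informed problem to be regular. The symbol $\nabla$ denotes differentiation in $\theta$. When it is applied to $K_\theta$ or $\ell_\theta$, the action is held fixed.

**Assumption 2.** *The model extends to a bounded open convex set $U\supset\Theta$ on which Assumption 1 holds. The following hold on $U$, uniformly in the states and the action.*

1. *The functions $K_\theta$, $\rho_\theta$, and $u_\theta$ have three bounded derivatives in $\theta$, and $\nabla K_\theta$ and $\nabla^2K_\theta$ are Lipschitz in $a$.*
2. *The action $a_\theta(x)$ is Lipschitz in $\theta$, and $g_\theta(x,a)\ge|a-a_\theta(x)|^2/C$.*

With finitely many states, or with no dependence on the current state, the conditions on $\rho_\theta$, $u_\theta$, and $a_\theta$ follow from the implicit function theorem when the objective in (1) is smooth and its minimizer is unique, interior, and nondegenerate. The loss itself may have kinks in $a$.

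Define
$$
A(\theta)=-\langle\nabla^2\ell_\theta\rangle_\theta,\qquad
V(\theta)=\langle\nabla\ell_\theta\nabla\ell_\theta'\rangle_\theta,\qquad
d(\theta)=\frac{\operatorname{tr}[A(\theta)^{-1}V(\theta)]-k}{\lambda}.\tag{10}
$$
Lemma 2 in Appendix A shows that $V\succeq A\succeq\kappa\,\mathrm{Id}$ on a compact neighborhood $\Theta^+\subset U$ of $\Theta$. Thus $d\ge0$.

By (9), we can fix $\eta,\beta\in(0,1]$ with $C_0\eta+4\beta\le\kappa$. With $\alpha=2k/\eta$, inequality (8) becomes
$$
\int e^{F_N(\theta)+\beta N|\tilde\theta_N-\theta|^2}d\nu^N\le CN^\alpha.\tag{11}
$$
The pooling rule therefore has logarithmic regret. To obtain the best coefficient, we use it only at the start and as a fallback.

**The three-stage strategy.** Let $\varepsilon=1/\log T$ and $N=\lceil\varepsilon^{-10}\rceil$. Put $\tau_j=\tau_0+j$, where $\tau_0=\beta N/\max_\Theta\|A\|$.

1. Follow the pooling rule for $N$ periods, and set $\hat\theta_0=\tilde\theta_N$.

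2. Number the subsequent periods $j=1,2,\ldots$. Take the action $a_{\hat\theta_{j-1}}(x_{j-1})$ and update
$$
\hat\theta_j=\hat\theta_{j-1}+\frac1{\tau_j}A(\hat\theta_{j-1})^{-1}\nabla\ell_{\hat\theta_{j-1}}(z_j).\tag{12}
$$
Raise an alarm as soon as $\hat\theta_j\notin\Theta^+$ or
$$
\max_{1\le i\le j}\ \max_{\theta'\in\Theta}\ \sum_{l=i}^j(\ell_{\theta'}-\ell_{\hat\theta_{l-1}})(z_l)>\varepsilon^{-4}.\tag{13}
$$

3. After an alarm, restart the pooling rule and follow it to the horizon.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (9) hold, and let $T$ be sufficiently large.*

*(a) The three-stage strategy satisfies, for every $\theta\in\Theta$,*
$$
R_T(\theta,\pi)\le\frac{d(\theta)}2\log T+C\log\log T.
$$

*(b) For every strategy $\pi$ and every $\theta_0\in\Theta$, some $\theta\in\Theta$ with $|\theta-\theta_0|\le C/\log T$ satisfies*
$$
R_T(\theta,\pi)\ge\frac{d(\theta_0)}2\log T-C\log\log T.
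$$

*Consequently,*
$$
R_T^*=\frac12\max_{\theta\in\Theta}d(\theta)\,\log T+O(\log\log T).
$$

The two parts are proved in Appendices B and C. The proof of (b) also identifies a prior that is least favorable to within $O(\log\log T)$. It is uniform on a ball of radius $3/\log T$ near a maximizer of $d$.

Recursion (12) is a stochastic Newton scheme for maximizing $F_t$. When the loss does not depend on $\theta$, this criterion is
$$
\text{log-likelihood}(\theta)-\lambda t\,v(\theta),
$$
apart from bounded terms and terms free of $\theta$. The learning model thus favors parameters under which an informed decision maker would do well, with a bias of the same order as the log-likelihood.

### 4.3. Checking the Dual Condition

A geometric average of distinct densities has mass below one. For densities $f_\theta$, Jensen's inequality gives $\exp\int\log f_\theta\,dw\le(\int\sqrt{f_\theta}\,dw)^2$, and hence
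$$
\int e^{\int\log f_\theta\,dw}\,d\nu\le1-\frac12\iint\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_{L^2(\nu)}^2\,w(d\theta)\,w(d\theta').\tag{14}
$$
This loss of mass gives two sufficient conditions for (9), both proved in Appendix D. Call transition densities $f_\theta(y\mid x)$ *separated* if $\|f_\theta-f_{\theta'}\|_{L^2(\nu\otimes\nu)}\ge|\theta-\theta'|/C$ on $\Theta$.

**Proposition 2.** *Let Assumption 1 hold. Suppose that transitions do not depend on the action, $\mathcal A$ is convex, and $c_\theta(z)=c(z)+b_\theta(x,y)$ with $c$ convex in $a$. Then:*

*(a) $\Delta=0$, and (9) holds if the $q_\theta$ are separated.*

*(b) The $q_\theta$ are separated if $b_\theta=0$, the $p_\theta$ are separated, and $\int c(x,a,y)\nu(dy)$ is strongly convex in $a$, uniformly in $x$.*

**Proposition 3.** *Let Assumption 1 hold, and let $\log p_\theta$ and $c_\theta$ have bounded second derivatives in $\theta$. Suppose that, for some $\kappa_0>0$ and all $x,a,\theta,\theta'$,*
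$$
\|\sqrt{p_\theta(\cdot\mid x,a)}-\sqrt{p_{\theta'}(\cdot\mid x,a)}\|^2_{L^2(\nu)}\ge\kappa_0|\theta-\theta'|^2.
$$
*If $\lambda\le1$ and $v$ is twice differentiable with $\|\nabla^2v\|\le M$, then*
$$
\Psi(w)\le-(\kappa_0-C_1\lambda-M\lambda/2)\operatorname{Var}(w),
$$
*where $C_1$ does not depend on $\lambda$.*

The gap between $\Psi\le0$ and (9) disappears under a small change in the model. Suppose that $\Delta=0$ and that each period also reveals an independent signal with a bounded, Lipschitz log density and separated laws. This adds the logarithm of the left side of (14) to $\Psi$. Condition (9) then holds, however weak the signal is.

## 5. Examples

### 5.1. Portfolio Choice with Predictable Returns

Let $\mathcal A$ be the simplex, and let the state be an exogenous chain whose densities are separated and satisfy Assumption 1. Suppose that the gross returns $r_i(y)$ are bounded, bounded away from zero, and linearly independent in $L^2(\nu)$.

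For the standard objective, Proposition 2(b) applies. For the growth-optimal benchmark, Jensen's inequality gives $\rho_\theta=0$, $u_\theta=0$, and $q_\theta=p_\theta$. In both cases (9) holds at every $\lambda>0$.

Suppose also that Assumption 2 holds and that $a_\theta(x)$ is interior, with two bounded derivatives in $\theta$. Let
$$
s=\nabla\log q_\theta,\qquad h=\nabla\log(a_\theta'r),\qquad I=\langle ss'\rangle_\theta,\qquad J=\langle hh'\rangle_\theta .
$$
The first-order condition says that each $r_i/(a_\theta'r)$ has conditional mean one under $q_\theta$. Portfolio weights sum to one, so $h$ has conditional mean zero and $\langle\nabla h\rangle_\theta=-J$. Differentiating the zero-mean identity gives $\langle hs'\rangle_\theta=J$, and therefore $I-J=\langle(s-h)(s-h)'\rangle_\theta\succeq0$.

Because $\ell_\theta=\log q_\theta+\lambda\log(a_\theta'r)-\lambda\log(a'r)$, we obtain $A=I+\lambda J$ and $V=I+(2\lambda+\lambda^2)J$. Thus
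$$
d(\theta)=\sum_{i=1}^k\frac{(1+\lambda)\varrho_i}{1+\lambda\varrho_i},
$$
where $\varrho_i\in[0,1]$ are the eigenvalues of $I^{-1}J$. Each $\varrho_i$ is the share of information about one direction of the tilted model that is spanned by traded returns.

### 5.2. Exponential Families and Indivisible Investments

Let observations be independent, with density $\exp\{\theta't(y)-\Lambda(\theta)\}$ for a bounded statistic $t$. Let the loss be $c(a,y)$, bounded and Lipschitz in $a$. Put
$$
f(\theta)=\Lambda(\theta)+\lambda v(\theta)=\min_a\log\int e^{\theta't(y)+\lambda c(a,y)}\nu(dy).
$$
Then
$$
\Psi(w)=f(\bar\theta)-\int f\,dw .
$$
Hence $\lambda\Delta$ is the largest gap between $f$ and its convex envelope on $\Theta$, and (9) says that $f$ is strongly convex.

Under Assumption 2, $A=\nabla^2f$ and $V=\operatorname{Cov}_{q_\theta}(t)$. Regret is linear if $\nabla^2f$ has a negative eigenvalue somewhere in $\Theta$. It obeys Theorem 1 if $\nabla^2f$ is positive definite throughout $\Theta$.

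For example, suppose that an investor must hold exactly one of two funds, $a=\pm1$, in each period. The log return is $\sigma ay$ with $\sigma>0$, and $y=\pm1$ has probability proportional to $e^{\theta y}$. Then $f(\theta)=\log\cosh(|\theta|-\lambda\sigma)$. If $\Theta\supset[-\lambda\sigma,\lambda\sigma]$,
$$
\Delta=\lambda^{-1}\log\cosh(\lambda\sigma)>0.
$$
Every return is observed, yet no strategy has sublinear worst-case regret. If the investor may divide wealth between the funds, Proposition 2 gives $\Delta=0$.

### 5.3. Estimation and Pricing

Keep the exponential family, and take $c_\theta=|a-\theta|^2$, with $\mathcal A$ containing a neighborhood of $\Theta$. Write $I=\nabla^2\Lambda$, and let $i_*>0$ be its smallest eigenvalue over $\Theta$. Then
$$
\Psi(w)=\Lambda(\bar\theta)-\int\Lambda\,dw+\lambda\operatorname{Var}(w),\qquad A=I-2\lambda\,\mathrm{Id},\qquad V=I.
$$
Regret is linear when $2\lambda>i_*$. When $2\lambda<i_*$,
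$$
R_T^*=\max_\theta\operatorname{tr}\big[(I(\theta)-2\lambda\,\mathrm{Id})^{-1}\big]\log T+O(\log\log T).
$$
The coefficient tends to the cumulative Cramér–Rao value as $\lambda\downarrow0$ and diverges at the threshold.

Finally, suppose that a seller posts a price $a$ and makes a sale with probability $1-\theta a$. This is a well-separated demand model in the sense of Broder and Rusmevichientong (2012). The loss is minus the revenue, and the action now determines the information received. Choose compact positive ranges on which the sale probability stays in $(0,1)$ and $1/(2\theta)$ is an interior price.

The one-period certainty equivalent extends smoothly to $\lambda=0$, where it is strongly convex in $a$. For small $\lambda$, Assumption 2 therefore holds and $\nabla^2v$ is bounded uniformly in $\lambda$. By Proposition 3, Theorem 1 applies for all sufficiently small $\lambda$.

## 6. Conclusion

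Under Assumption 1, a single horizon-free dual problem determines whether a risk-averse decision maker can achieve sublinear relative regret. When the dual inequality is strict in the sense of (9) and the informed problem is regular, the cost of learning is logarithmic, with the coefficient in (10). A loss-tilted likelihood recursion, protected by a pooling rule, attains it.

Two cases remain outside the sharp result. If $\Delta=0$ but (9) or Assumption 2 fails, we do not determine the exact order of regret, although the bound $O(\sqrt{T\log T})$ still applies. Bounded log densities allow normal log returns truncated to a fixed bounded set, but they exclude untruncated normal returns and deterministic state components such as carried inventory.

## Appendix A. Preliminary Results

**Proof of Lemma 1.** Let $\mathcal Tu$ denote the right side of (1), with $u$ in place of $u_L$. For bounded $u,\tilde u$, put $u^s=\tilde u+s(u-\tilde u)$. For fixed $(x,a)$,
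$$
\log\int e^{L+u}d\nu-\log\int e^{L+\tilde u}d\nu=\int_0^1\!\!\int(u-\tilde u)\,dm_{x,a,s}\,ds,
$$
where $m_{x,a,s}$ is the probability proportional to $e^{L+u^s}\nu$. For every $(x,a)$, this measure dominates $e^{-2M}$ times the probability proportional to $e^{u^s}\nu$.

Bound $\mathcal Tu-\mathcal T\tilde u$ above at one state using the minimizer for $\tilde u$, and below at another state using the minimizer for $u$. This gives
$$
\operatorname{osc}(\mathcal Tu-\mathcal T\tilde u)\le(1-e^{-2M})\operatorname{osc}(u-\tilde u).
$$
Thus $\mathcal T$ has a unique fixed point modulo constants, and its oscillation is at most $2M$. Replacing $L$ by $\tilde L$ changes $\mathcal Tu$ by at most $\|L-\tilde L\|_\infty$, so
$$
\operatorname{osc}(u_L-u_{\tilde L})\le2e^{2M}\|L-\tilde L\|_\infty.
$$
By backward induction, the infimum in (2) is $(\mathcal T^T0)(x_0)$. Comparing $0$ with translates of $u_L$ proves (2). Finally, (2) implies $|\rho(L)-\rho(\tilde L)|\le\|L-\tilde L\|_\infty$. ∎

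Let $E_{\theta,x,a}$ denote integration over $y$ against the density $\exp\{\ell_\theta(x,a,y)-g_\theta(x,a)\}$. Let $\|\varphi\|_*$ be the supremum norm of $\varphi(x,a,y)$ plus its Lipschitz constant in $a$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\theta\in U$.*

*(a) If $\|\varphi\|_*<\infty$, there is a function $\chi_\varphi$ with $\|\chi_\varphi\|_\infty\le C\|\varphi\|_*$ such that $\varphi^\circ=\varphi+\chi_\varphi(y)-\chi_\varphi(x)$ satisfies, for all $\theta'\in U$, $x$, and $a$,*
$$
|E_{\theta',x,a}\varphi^\circ-\langle\varphi\rangle_\theta|\le C\|\varphi\|_*\big(|\theta'-\theta|+|a-a_\theta(x)|\big).\tag{15}
$$

*(b) We have $E_{\theta,x,a_\theta(x)}\nabla\ell_\theta=0$ and $V(\theta)\succeq A(\theta)$. The matrices $A$ and $V$ are Lipschitz in $\theta$.*

*(c) If (9) holds, then*
$$
\langle\ell_{\theta'}-\ell_\theta\rangle_\theta\le-\kappa|\theta'-\theta|^2\qquad(\theta,\theta'\in\Theta),\tag{16}
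$$
*and $A\succeq2\kappa\,\mathrm{Id}$ on $\Theta$.*

**Proof.** (a) Let $Q$ be the transition operator of $q_\theta$, and put $\bar\varphi(x)=E_{\theta,x,a_\theta(x)}\varphi$. Since $q_\theta\ge1/C$, the series
$$
\chi_\varphi=\sum_{j\ge0}Q^j(\bar\varphi-\langle\varphi\rangle_\theta)
$$
converges geometrically. It makes the left side of (15) vanish at $(\theta',a)=(\theta,a_\theta(x))$. The density and the integrand are Lipschitz in $(\theta',a)$, which proves (15).

(b) The function $\theta'\mapsto\int\exp\ell_{\theta'}(x,a_\theta(x),y)\,\nu(dy)$ is at least one and equals one at $\theta$. Its gradient there is zero and its Hessian is positive semidefinite. This gives the first two claims. Next, take $a=a_{\theta'}(x)$ in (15) and integrate against the stationary law of $q_{\theta'}$. The result is
$$
|\langle\varphi\rangle_{\theta'}-\langle\varphi\rangle_\theta|\le C\|\varphi\|_*|\theta'-\theta|,
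$$
which, with Assumption 2, gives the last claim.

(c) Let $\varphi=\ell_{\theta'}-\ell_\theta$ and $0<s<1$. By Jensen's inequality, (15), and the quadratic growth of $g_\theta$,
$$
\log\int e^{\ell_\theta+s\varphi^\circ}d\nu
\ge g_\theta(x,a)+s\langle\varphi\rangle_\theta-Cs|a-a_\theta(x)|
\ge s\langle\varphi\rangle_\theta-Cs^2
$$
for every $(x,a)$. Therefore
$$
s\langle\varphi\rangle_\theta-Cs^2\le\rho(\ell_\theta+s\varphi)=\Psi\big((1-s)\delta_\theta+s\delta_{\theta'}\big)\le-\kappa s(1-s)|\theta'-\theta|^2.
$$
Divide by $s$ and let $s\downarrow0$ to obtain (16). A Taylor expansion of (16), together with (b), gives the bound on $A$ in the interior of $\Theta$. Continuity extends it to the boundary. ∎

We apply part (a) entrywise to matrix-valued functions.

## Appendix B. Proof of Theorem 1(a)

Fix $\theta\in\Theta$ and condition on the first stage. Write $e_j=\hat\theta_j-\theta$ and
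$$
G_j=\sum_{l\le j}(\ell_\theta-\ell_{\hat\theta_{l-1}})(z_l).
$$
Let $\mathbb E$ denote expectation when each second-stage state is drawn from $q_{\hat\theta_{j-1}}(\cdot\mid x_{j-1})$. Under the prescribed action, this density equals $\exp\ell_{\hat\theta_{j-1}}(z_j)$. Integrating $\exp\sum\ell_\theta$ against $\nu$ up to a second-stage stopping time is therefore the same as taking $\mathbb E$ of $e^G$ at that time.

**Step 1: Continuation values.** The continuation value of a history is the integral of $\exp\sum\ell_\theta$ over the remaining periods. At an alarm it is at most $CT^\alpha$, by (11).

From any earlier second-stage history, (13) limits the further increase of $G$, up to the alarm or the horizon, to $\varepsilon^{-4}+C$. The continuation value of every second-stage history is thus at most
$$
CT^\alpha\exp(\varepsilon^{-4}).\tag{17}
$$

**Step 2: A Lyapunov function.** Evaluate $A$, $V$, and $d$ at $\theta$, and set
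$$
S=AV^{-1}A,\qquad B=A-(1-\varepsilon)S.
$$
Since $V\succeq A$, we have $\mathrm{Id}/C\preceq S\preceq A$ and $\varepsilon S\preceq B\preceq A$. Put $\psi=\nabla\ell_\theta$ and
$$
D=BA^{-1}-\mathrm{Id}=-(1-\varepsilon)AV^{-1}.
$$
Define a matrix function and a scalar function by
$$
M(z)=\tfrac12\{\nabla^2\ell_\theta+B+D\psi\psi'D'\},\qquad
m(z)=\tfrac12\psi'A^{-1}BA^{-1}\psi.
$$
Their stationary means are
$$
\langle M\rangle_\theta=\tfrac12\{-A+B+(1-\varepsilon)^2S\}=-\tfrac12\varepsilon(1-\varepsilon)S,
$$
$$
\langle m\rangle_\theta=\tfrac12\{\operatorname{tr}(A^{-1}V)-(1-\varepsilon)k\}=\tfrac12(\lambda d+\varepsilon k).
$$
Using the functions from Lemma 2(a), let
$$
H_j=G_j+\frac{\tau_j}2e_j'Be_j+e_j'\chi_M(x_j)e_j+\frac{\chi_m(x_j)}{\tau_j}.
$$
The last two terms are bounded.

Consider a step with $|e_{j-1}|\le\varepsilon^2$. Abbreviate $e=e_{j-1}$, $\tau=\tau_j$, $\hat\theta=\hat\theta_{j-1}$, and $\zeta=A(\hat\theta)^{-1}\nabla\ell_{\hat\theta}(z_j)$. By (12), the quadratic term in $H$ changes by exactly
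$$
\tfrac12e'Be+e'B\zeta+\frac{\zeta'B\zeta}{2\tau}.
$$
Also,
$$
\ell_\theta-\ell_{\hat\theta}=-e'\nabla\ell_{\hat\theta}+\tfrac12e'\nabla^2\ell_\theta\,e+O(|e|^3).
$$
It follows that $H_j-H_{j-1}=\xi+O(|e|^2+\tau^{-1})$, where
$$
\xi=e'\big(BA(\hat\theta)^{-1}-\mathrm{Id}\big)\nabla\ell_{\hat\theta}=e'D\psi+O(|e|^2).
$$
By Lemma 2(b), $\xi$ has conditional mean exactly zero. Expanding the exponential and collecting the terms of order $|e|^2$ and $\tau^{-1}$ gives
$$
\exp(H_j-H_{j-1})=1+\xi+e'M^\circ(z_j)e+\frac{m^\circ(z_j)}\tau+O\big(|e|^3+|e|\tau^{-1}+\tau^{-2}\big).
$$
Now take conditional expectations and apply (15), noting that $|a_{\hat\theta}(x)-a_\theta(x)|\le C|e|$. Since $|e|\le\varepsilon^2$ and $\tau^{-1}\le\varepsilon$, we obtain for large $T$
$$
\mathbb E_{j-1}\exp(H_j-H_{j-1})\le1-\frac{\varepsilon|e|^2}C+\frac{\lambda d/2+C\varepsilon}\tau.\tag{18}
$$

**Step 3: The alarm statistic.** Fix $\theta'\in\Theta$, let $r=|\theta'-\theta|$, and put
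$$
Y_j(\theta')=(\ell_{\theta'}-\ell_\theta)^\circ(z_j)+(\ell_\theta-\ell_{\hat\theta_{j-1}})(z_j).
$$
This differs from the summand in (13) by a coboundary. We have $\|\ell_{\theta'}-\ell_\theta\|_*\le Cr$, so (15), (16), and Lemma 2(b) give
$$
|Y_j|\le C(r+|e|),\qquad \mathbb E_{j-1}Y_j\le-\kappa r^2+Cr|e|+C|e|^2.
$$
Adding $\varepsilon^2Y_j$ to the exponent in (18) therefore increases the expectation by at most
$$
\varepsilon^2\big\{-\kappa r^2+C(|e|+\tau^{-1})(r+|e|)+C\varepsilon^2(r+|e|)^2\big\}
\le C\varepsilon^2(|e|^2+\tau^{-2}).
$$
The negative term in (18) absorbs $C\varepsilon^2|e|^2$. Thus, for $\iota\in\{0,1\}$,
$$
\mathbb E_{j-1}\exp\{H_j-H_{j-1}+\iota\varepsilon^2Y_j(\theta')\}\le1+\frac{\lambda d/2+C\varepsilon}{\tau_j}.\tag{19}
$$

**Step 4: Stopping.** Let $\sigma\ge0$ be the first second-stage time at which the horizon is reached, $|e_\sigma|>\varepsilon^2$, or an alarm is raised. Because $\varepsilon\log T=1$, the product of the right sides of (19) is at most $CT^{\lambda d/2}$. The choice of $\tau_0$ gives $H_0\le C+\beta N|e_0|^2$.

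Put $Z=T^{\lambda d/2}\exp(\beta N|e_0|^2)$. Optional stopping yields, for every fixed $i\ge1$ and $\theta'$,
$$
\mathbb E\,e^{H_\sigma}\le CZ,\qquad
\mathbb E\exp\Big\{H_\sigma+\varepsilon^2\sum_{l=i}^\sigma Y_l(\theta')\Big\}\le CZ,\tag{20}
$$
where an empty sum is zero. We bound $\mathbb E[e^{G_\sigma}\times\text{continuation value}]$ on three events that cover all cases.

- *The horizon is reached.* The continuation value is one and $G_\sigma\le H_\sigma+C$. The contribution is at most $CZ$.

- *The error satisfies $|e_\sigma|>\varepsilon^2$.* Since $B\succeq\varepsilon\,\mathrm{Id}/C$ and $\tau_\sigma\ge\varepsilon^{-10}/C$, we have $G_\sigma\le H_\sigma+C-\varepsilon^{-5}/C$. By (17) and (20), the contribution is at most
$$
CZT^\alpha\exp(\varepsilon^{-4}-\varepsilon^{-5}/C)\le CZ.
$$

- *An alarm is raised and $|e_\sigma|\le\varepsilon^2$.* Then $\hat\theta_\sigma\in\Theta^+$, so (13) holds. Fix a $1/T$-net of $\Theta$ with at most $CT^k$ points. For some $i\le\sigma$ and some $\theta'$ in the net, $\sum_{l=i}^\sigma Y_l(\theta')\ge\varepsilon^{-4}-C$. Sum the second bound in (20) over all $i\le T$ and all net points. The continuation value is at most $CT^\alpha$, so the contribution is at most
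$$
CZT^{\alpha+k+1}\exp(-\varepsilon^{-2})\le CZ.
$$

The continuation value at the end of the first stage is therefore at most $CZ$. Integrating over that stage and using (11) gives
$$
W_T(\theta)\le CN^\alpha T^{\lambda d(\theta)/2}.
$$
Since $\log N=O(\log\log T)$, the result follows from (5). ∎

## Appendix C. Proof of Theorem 1(b)

Keep $\varepsilon=1/\log T$, and now put $\tau_t=\varepsilon^{-3}+t$. The set $\Theta$ is convex with nonempty interior, so after moving $\theta_0$ by $O(\varepsilon)$ we may assume that $\Theta$ contains the ball of radius $3\varepsilon$ about $\theta_0$. Since $d$ is Lipschitz, this changes the claimed bound by $O(1)$. Let $\mu$ be uniform on the ball. Evaluate $A$, $V$, and $d$ at $\theta_0$, and fix any deterministic strategy.

**Step 1: An auxiliary law.** Start with $\hat\theta_0=\theta_0$. Given the past and the strategy's action $a_t$, draw $x_t$ from the density
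$$
\exp\{\ell_{\hat\theta_{t-1}}(x_{t-1},a_t,\cdot)-g_t\},\qquad g_t=g_{\hat\theta_{t-1}}(x_{t-1},a_t)\ge0.
$$
Let $\mathbb E$ refer to this law. With $\psi_t=\nabla\ell_{\hat\theta_{t-1}}(z_t)$ and $\iota_t=\mathbf 1\{|\hat\theta_{t-1}-\theta_0|\le\varepsilon\}$, set
$$
\hat\theta_t=\hat\theta_{t-1}+\frac{\iota_t}{\tau_t}A^{-1}(\psi_t-\mathbb E_{t-1}\psi_t).
$$
This is a martingale with steps of size $O(\varepsilon^3)$, and it stays within $2\varepsilon$ of $\theta_0$. Its variance is at most $C\sum_t\tau_t^{-2}\le C\varepsilon^3$. Chebyshev's inequality gives
$$
\mathbb P(\iota_t=0)\le C\varepsilon.\tag{21}
$$

Restrict $\int e^{F_T}d\mu$ to the ball of radius $\tau_T^{-1/2}\le\varepsilon$ about $\hat\theta_T$ and apply Jensen's inequality there. The linear Taylor term averages to zero, and $\|\nabla^2F_T\|\le CT$. Hence
$$
\log\int e^{F_T}d\mu\ge F_T(\hat\theta_T)-\frac k2\log\tau_T-C.
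$$
Put $\Gamma=\sum_t\mathbb Eg_t$ and $D_t=F_t(\hat\theta_t)-F_t(\hat\theta_{t-1})$. Then
$$
\sum_tD_t=F_T(\hat\theta_T)-\sum_t\ell_{\hat\theta_{t-1}}(z_t).
$$
Changing measure from $\nu^T$ to the auxiliary law and applying Jensen's inequality once more gives
$$
\log\int W_T\,d\mu\ge\Gamma+\sum_{t\le T}\mathbb ED_t-\frac k2\log\tau_T-C.\tag{22}
$$

**Step 2: The effect of the actions.** The strategy may experiment or steer the state, but $\Gamma$ controls the effect. Let $\delta_t=\varepsilon+g_t/\varepsilon$. By Assumption 2,
$$
|\hat\theta_{t-1}-\theta_0|+|a_t-a_{\theta_0}(x_{t-1})|\le C(\varepsilon+\sqrt{g_t})\le C\delta_t.
$$
If $\|\varphi\|_*\le C$, then (15) writes $\varphi(z_t)-\langle\varphi\rangle_{\theta_0}$ as the sum of a bounded martingale difference, a coboundary, and a term $O(\delta_t)$. Consequently,
$$
\mathbb E\Big|\sum_{i\le t}\{\varphi(z_i)-\langle\varphi\rangle_{\theta_0}\}\Big|\le Cb_t,\qquad b_t=\sqrt t+\varepsilon t+\Gamma/\varepsilon.\tag{23}
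$$
Because $\tau_0=\varepsilon^{-3}$ and $\varepsilon\log T=1$,
$$
\frac{b_T}{\tau_T}+\sum_{t\le T}\frac{b_t}{\tau_t^2}+\sum_{t\le T}\frac{\mathbb E\delta_t}{\tau_t}\le C(1+\varepsilon^2\Gamma).\tag{24}
$$
Let $\mathcal E_t$ be the supremum of $\|\nabla^2F_t(\theta)+tA\|$ over $|\theta-\theta_0|\le2\varepsilon$. Applying (23) to $\nabla^2\ell_{\theta_0}$ and using the bound on third derivatives gives $\mathbb E\mathcal E_t\le Cb_t$.

**Step 3: The increments.** Write $h_t=\hat\theta_t-\hat\theta_{t-1}$. Taylor's theorem gives
$$
D_t\ge\nabla F_{t-1}(\hat\theta_{t-1})'h_t+\psi_t'h_t-\frac{t-1}2h_t'Ah_t-\frac{C(1+\mathcal E_{t-1})}{\tau_t^2}.
$$
The first term has conditional mean zero. Put $n_t=\operatorname{tr}[A^{-1}\operatorname{Cov}_{t-1}(\psi_t)]$, which lies in $[0,C]$. Then
$$
\mathbb E_{t-1}\psi_t'h_t=\frac{\iota_tn_t}{\tau_t},\qquad
\mathbb E_{t-1}h_t'Ah_t=\frac{\iota_tn_t}{\tau_t^2}.
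$$
Since $t-1\le\tau_t$, these identities and (21) imply
$$
\mathbb ED_t\ge\frac{\mathbb En_t-C\varepsilon}{2\tau_t}-\frac{Cb_t}{\tau_t^2}.
$$

By Lemma 2(b) and Lipschitz continuity in the action, $|\mathbb E_{t-1}\psi_t|\le C\delta_t$. Thus $n_t=\mathbb E_{t-1}\varphi(z_t)+O(\delta_t)$ for $\varphi=\nabla\ell_{\theta_0}'A^{-1}\nabla\ell_{\theta_0}$. The stationary mean of this function is $\operatorname{tr}(A^{-1}V)=k+\lambda d$. Summation by parts, using (23) and (24), now yields
$$
\sum_{t\le T}\mathbb ED_t\ge\frac{k+\lambda d}2\log\frac{\tau_T}{\tau_0}-C(1+\varepsilon^2\Gamma).
$$
Substitute this in (22). For large $T$, the coefficient $1-C\varepsilon^2$ of $\Gamma$ is positive, so
$$
\log\int W_T\,d\mu\ge\frac{\lambda d}2\log T-C\log\log T.
$$
Some $\theta$ in the ball has $W_T(\theta)$ at least as large as this average. Equation (5) completes the proof. ∎

## Appendix D. Proofs of Propositions 2 and 3

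**Proof of Proposition 2.** (a) Here
$$
\ell_\theta(x,a,y)=\log q_\theta(y\mid x)+\lambda\{c(x,a,y)-c(x,a_\theta(x),y)\}.
$$
Use the action $\bar a(x)=\int a_\theta(x)\,dw$. By convexity,
$$
\exp\int\ell_\theta(x,\bar a(x),y)\,dw\le\bar q(y\mid x):=\exp\int\log q_\theta(y\mid x)\,dw.
$$
By (14), $\bar q(\cdot\mid x)$ has mass at most $1-D(x)$, where $D(x)\ge0$ is the term subtracted there. Equation (2) gives $\Psi(w)\le0$.

If the $q_\theta$ are separated, their boundedness implies $\int D\,d\nu\ge\operatorname{Var}(w)/C$. Since $\bar q\ge1/C$, the two-step kernel then has mass at most $1-\operatorname{Var}(w)/C$ from every state. Equation (2) gives (9).

(b) The action $a_\theta(x)$ minimizes
$$
\int e^{\lambda\{c(x,a,y)-c(x,a_\theta(x),y)\}}q_\theta(y\mid x)\,\nu(dy).
$$
Move a fraction $s$ from $a_\theta(x)$ toward any other action, use convexity, and let $s\downarrow0$. This shows that $a_\theta(x)$ also minimizes $\int c\,q_\theta\,d\nu$. That function is uniformly strongly convex, because $c$ is convex and $q_\theta\ge1/C$. Adding the strong convexity inequalities for $\theta$ and $\theta'$, and using that $c$ is Lipschitz, gives
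$$
|a_\theta(x)-a_{\theta'}(x)|\le C\|q_\theta(\cdot\mid x)-q_{\theta'}(\cdot\mid x)\|_{L^2(\nu)}.
$$
By (3), $\log(p_\theta/p_{\theta'})$ is therefore the sum of a constant, a coboundary, and a function of norm at most $C\|q_\theta-q_{\theta'}\|$. All norms in the rest of this proof are in $L^2(\nu\otimes\nu)$.

Integrate this decomposition against the difference between the stationary laws of $(x,y)$ under $p_\theta$ and $p_{\theta'}$. The constant and the coboundary drop out. The left side is a sum of two relative entropy rates, and it is at least $\|p_\theta-p_{\theta'}\|^2/C$ because all densities are bounded above and below. The stationary densities differ by $O(|\theta-\theta'|)$, by uniform ergodicity and Assumption 1. Thus
$$
|\theta-\theta'|^2/C\le C|\theta-\theta'|\,\|q_\theta-q_{\theta'}\|,
$$
which proves separation. ∎

**Proof of Proposition 3.** In this proof, constants do not depend on $\lambda\le1$. Equation (1) for $L=\log p_{\bar\theta}$ has the solution $u=0$, so Lemma 1 gives $\|u_{\bar\theta}\|_\infty\le C\lambda$.

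Use the action $a_{\bar\theta}(x)$, and let $\bar p=\exp\int\log p_\theta\,dw$. By (14), the log mass of $\bar p$ is at most $-\kappa_0\operatorname{Var}(w)$. Taylor's theorem gives
$$
\log\bar p=\log p_{\bar\theta}+O(\operatorname{Var}(w)),\qquad
\int c_\theta\,dw=c_{\bar\theta}+O(\operatorname{Var}(w)).
$$
After normalization, $\bar p$ is thus within $O(\operatorname{Var}(w))$ of $p_{\bar\theta}$ in total variation. The function $\exp(\lambda c_{\bar\theta}+u_{\bar\theta})$ is bounded below and has oscillation $O(\lambda)$. Its log expectations under these two laws therefore differ by $O(\lambda\operatorname{Var}(w))$. It follows that
$$
\log\int e^{\int K_\theta\,dw+u_{\bar\theta}(y)}\nu(dy)\le u_{\bar\theta}(x)+\rho_{\bar\theta}-(\kappa_0-C_1\lambda)\operatorname{Var}(w).
$$
Iterating and using (2) gives
$$
\rho\Big(\int K_\theta\,dw\Big)\le\rho_{\bar\theta}-(\kappa_0-C_1\lambda)\operatorname{Var}(w).
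$$
Finally, $\rho_{\bar\theta}-\int\rho_\theta\,dw\le(M\lambda/2)\operatorname{Var}(w)$, and the claim follows from (6). ∎
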